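\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bS{\mathbf{S}}
\def\bB{\mathbf{B}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\e{{\rm e}}
\def\ii{{\rm i}}
\def\la{\langle}
\def\ra{\rangle}
\def\Sym{{\rm Sym}}

\begin{document}

\title[The error of best $\ell_1$-approximation]{The worst-case error of best $\ell_1$-approximation by sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the polynomials of degree at most $m\geq2$ and unit $\ell_1$-norm that are nonnegative on $[-1,1]^n$. We show that their largest $\ell_1$-distance to the sums of squares of degree at most $2d\,(\geq m)$ is of order
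$\min\{1,\,1/d+n^2/(d\log(2+d/n))^2\}$.
For polynomials nonnegative on $\R^n$, with $m\geq4$ and $n\geq3$, the order is $\min\{1,(n/d)^4\}$. All constants depend on $m$ only.
\end{abstract}

\keywords{Nonnegative polynomials; sums of squares; degree bounds}
\subjclass{11E25 41A25 41A50 90C22}

\maketitle

\section{Introduction}

The subject of this paper is the degree that one has to pay in order to replace a nonnegative polynomial with a nearby sum of squares (s.o.s.). This degree governs the size of the semidefinite program that finds the replacement, so its dependence on the number $n$ of variables matters as much as its dependence on the accuracy.

Two classical results pull in opposite directions. By Blekherman \cite{ble}, sums of squares are rare among nonnegative polynomials of fixed degree $\geq4$ when $n$ is large. By Berg, Christensen and Ressel \cite{bcr}, every polynomial $f$ nonnegative on $[-1,1]^n$ is an $\ell_1$-limit of sums of squares of growing degree. Lasserre and Netzer \cite{ln} showed that $f+\varepsilon(1+\sum_ix_i^{2d})$ is a s.o.s. for large $d$. Their threshold for $d$ depends only on $\varepsilon$, $n$ and the degree and size of $f$, but their argument gives no bound on it. Lasserre \cite{las} then proved that a best $\ell_1$-approximation of degree $2d$ has the form $f+\lambda_0+\sum_i\lambda_ix_i^{2d}$, and computed its error $\rho_d(f)$ in an example.

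The size of $\rho_d(f)$ was left open, and Gribling, de Klerk and Vera \cite{gkv} recently recorded that no upper bound in terms of $d$ was known. They obtained $O(n^3\log^3d/d^2)$ for the $\ell_1$-norm in the Chebyshev basis, which is a smaller norm. Klep, Magron and Sch\"otz \cite{kms} gave degree bounds for a different perturbation. For the Putinar and Schm\"udgen certificates on the box, which may also use the multipliers $1-x_i^2$, the optimal rate $d^{-4}$ is announced in \cite{opt}, with constants that depend on $n$.

We determine the worst-case order of $\rho_d(f)/\Vert f\Vert_1$, simultaneously in $n$ and $d$. Among polynomials of degree at most a fixed $m\geq2$ that are nonnegative on $[-1,1]^n$, it is
\[\min\Big\{1,\ \frac1d+\frac{n^2}{d^2\log^2(2+d/n)}\Big\}.\]
Among those nonnegative on $\R^n$, with $m\geq4$ and $n\geq3$, it is $\min\{1,(n/d)^4\}$. In both cases the worst-case error tends to zero exactly when $d/n\to\infty$. The logarithm comes from the form of Lasserre's best approximation. The terms $x_i^{2d}$ allow the squares to grow outside the box, and polynomials with this growth can oscillate faster near $\pm1$ than in the interior, by a logarithmic factor.

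The upper bounds use polynomial kernels, as in \cite{ff,ls}, together with reweighting and Gaussian rounding of moment functionals, as in \cite{bks}. The normalization of a squared kernel by a truncated series appears in \cite{gkv}. Here the series is truncated in all variables jointly, which avoids any loss in $n$. On $\R^n$ the exponent $4$ is that of the Fefferman--Phong inequality \cite{fp} and of \cite{opt}, and we obtain it uniformly in $n$ from the covariance identity behind Eldan's stochastic localization \cite{eldan}. The lower bounds in high dimension rest on the parity instances of Grigoriev \cite{gri} and Schoenebeck \cite{sch}.

\section{Main result}

\subsection{Notation and definitions}
We write $\R[\x]_d$ for the real polynomials of degree at most $d$ in $\x=(x_1,\ldots,x_n)$, and $\Sigma[\x]_d$ for the s.o.s. of degree at most $2d$. For $f=\sum_\alpha f_\alpha\x^\alpha$ and $2d\geq\deg f$, let
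\[\Vert f\Vert_1=\sum_\alpha|f_\alpha|,\qquad \rho_d(f)=\min\{\Vert f-g\Vert_1:g\in\Sigma[\x]_d\}.\]
For real $t$ put $\la t\ra=\max\{1,|t|\}$ and $t_+=\max\{t,0\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the length of a multi-index. The positive constants $c,C$ may change from line to line. They, and the constants implied by $\asymp$, depend at most on the degree bound $m$.

\subsection*{Best approximation}
We use Theorem 2.1 of \cite{las} and the dual program in its proof:
\begin{align}
\rho_d(f)&=\min_{\lambda\geq0}\Big\{\sum_{i=0}^n\lambda_i\::\:f+\lambda_0+\sum_{i=1}^n\lambda_ix_i^{2d}\in\Sigma[\x]_d\Big\}\label{primal}\\
&=\max_L\big\{-L(f)\::\:L\geq0\mbox{ on }\Sigma[\x]_d,\ |L(\x^\alpha)|\leq1\mbox{ for }|\alpha|\leq2d\big\},\label{dual}
\end{align}
where $L$ runs over the linear functionals on $\R[\x]_{2d}$.

\subsection*{The s.o.s. order}
Write $p\preceq q$ if $q-p$ is a s.o.s. For symmetric matrices $\preceq$ is the semidefinite order. In one variable, $p\leq q$ on $\R$ implies $p\preceq q$. If $\pm p\preceq q$ and $\pm p'\preceq q'$, then $\pm pp'\preceq qq'$, because
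\[2(qq'\pm pp')=(q+p)(q'\pm p')+(q-p)(q'\mp p').\]
By Hurwitz's form of the arithmetic-geometric inequality \cite{hur}, $\x^{2\beta}\preceq\sum_{i:\beta_i>0}x_i^{2|\beta|}$ for $\beta\neq0$.

\subsection{The result}
For $2d\geq m$ define
\[\cE_m(n,d)=\sup\{\rho_d(f):f\in\R[\x]_m,\ \Vert f\Vert_1\leq1,\ f\geq0\mbox{ on }[-1,1]^n\},\]
and define $\cE^*_m(n,d)$ in the same way with $\R^n$ in place of $[-1,1]^n$. Both quantities are at most $1$ and nonincreasing in $d$. They are nondecreasing in $m$, and also in $n$, since extra variables can be set to zero.

\begin{thm}\label{box}
Let $m\geq2$. For all $n\geq1$ and $2d\geq m$,
\[\cE_m(n,d)\,\asymp\,\min\Big\{1,\ \frac1d+\frac{n^2}{d^2\log^2(2+d/n)}\Big\}.\]
\end{thm}

\begin{thm}\label{global}
Let $m\geq4$. For all $n\geq3$ and $2d\geq m$,
\[\cE^*_m(n,d)\,\asymp\,\min\{1,\ (n/d)^4\}.\]
\end{thm}

The polynomials that give the lower bounds may depend on $n$ and $d$. Solving for $d$ and using (\ref{primal}) gives the following corollary, which makes \cite[Theorem 3.9]{ln} effective.

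\begin{cor}
For $m\geq2$ and $0<\varepsilon\leq\varepsilon_0(m)$, the least $d$ with $\cE_m(n,d)\leq\varepsilon$ is of order
\[\frac1\varepsilon+\frac{n}{\sqrt\varepsilon\,\log(1/\varepsilon)}.\]
From this $d$ on, $f+\varepsilon\Vert f\Vert_1(1+\sum_ix_i^{2d})$ is a s.o.s. for every $f\in\R[\x]_m$ nonnegative on $[-1,1]^n$. If $m\geq4$ and $n\geq3$, the least $d$ with $\cE^*_m(n,d)\leq\varepsilon$ is of order $n\,\varepsilon^{-1/4}$.
\end{cor}

\subsection{The upper bound on the box}
Let $f\in\R[\x]_m$ be nonnegative on $[-1,1]^n$ with $\Vert f\Vert_1\leq1$. Put $w_i=\sum_\alpha\alpha_i|f_\alpha|$, so that $\sum_iw_i\leq m$. For integers $J\geq2$ and $k$, let
\[N=256^J,\qquad\eta=N^{-1/4}=4^{-J},\qquad k\geq\max\{N,2m\},\]
and let $Y=[-1-1/N,1+1/N]$. For $y\in Y$ define a polynomial in $t$ by
\[\Gamma(t,y)=\frac{t^{2k}}k+\mathbf 1_{\{|y|>1-\eta\}}\,(t-y)^2+\eta\,\big(N^{-2}+N^2(t-y)^4\big).\]
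The first lemma says that a full quadratic error has to be paid only in the coordinates close to $\pm1$.

\begin{lem}\label{round}
If $\y\in Y^n$ and $\Lambda$ is a linear functional on $\R[\x]_{2k}$ that is nonnegative on $\Sigma[\x]_k$, then
\[\Lambda(f)\,\geq\,-C\sum_{i=1}^nw_i\gamma_i,\qquad\mbox{where }\gamma_i=\Lambda(\Gamma(x_i,y_i)).\]
\end{lem}

\begin{proof}
The binomial theorem gives $(|t|-1)_+\leq t^{2k}/(2k)$ and $(|t|-1)_+^j\leq Ct^{2k}/k^j$ for $j=2,4$. If $\bar y$ is the point of $[-1,1]$ nearest to $y$, then $|t-\bar y|\leq|t-y|+(|t|-1)_+$, and so $\Gamma(t,\bar y)\leq C\,\Gamma(t,y)$. After changing signs of variables we may therefore assume that $\y\in[-1,0]^n$. By adding a small multiple of a point evaluation and normalizing, we may assume that $\Lambda(1)=1$.

Put $u=\x-\y$. Since $\eta N^2=\eta^{-7}$ and $\eta N^{-2}=\eta^9$,
\begin{equation}\label{gam}
\eta^9\leq\gamma_i,\quad \eta\,\Lambda(u_i^2)\leq\gamma_i,\quad\eta^{-7}\Lambda(u_i^4)\leq\gamma_i,\quad\eta^{-1}\Lambda(u_i^{2m})\leq C\gamma_i.
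\end{equation}
For the last inequality, compare $\eta^{-1}u_i^{2m}$ with the quartic term of $\Gamma$ when $|x_i|\leq2$, and with $x_i^{2k}/k$ when $|x_i|\geq2$.

{\it Reduction to a quadratic.} Write $f=\sum_\beta c_\beta u^\beta$, so that $\sum_{\beta:\beta_i>0}|c_\beta|\leq2^mw_i$, and let $P(u)$ be the part of degree at most $2$. A monomial of degree at least $3$ can be written as $u_ju^{\beta'}$ with $|\beta'|\geq2$, and $\pm2u_ju^{\beta'}\preceq\eta u_j^2+\eta^{-1}u^{2\beta'}$. By Hurwitz's inequality,
\begin{equation}\label{taylor}
\pm(f-P)\,\preceq\,C\sum_iw_i\big(\eta u_i^2+\eta^{-1}u_i^4+\eta^{-1}u_i^{2m}\big).
\end{equation}
In view of (\ref{gam}), it suffices to prove the required lower bound for $\Lambda(P)$. Moreover, for all $u\in\R^n$,
\begin{equation}\label{point}
P(u)\,\geq\,-C\sum_iw_i\big((|y_i+u_i|-1)_++\eta u_i^2+\eta^{-1}u_i^4\big).
\end{equation}
For $u\in[-1,1]^n$ this follows from (\ref{taylor}), the nonnegativity of $f$ on the box, and the bound $|\partial_if|\leq2^mw_i$ on $[-2,2]^n$. In general, replace the coordinates with $|u_i|>1$ by zero, which changes $P$ by at most $C\sum_iw_iu_i^4$.

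{\it Rounding.} Let $a_i=\Lambda(u_i)$, $\bS_{ij}=\Lambda(u_iu_j)-a_ia_j$ and $\sigma_i=\bS_{ii}^{1/2}$. Then $\bS\succeq0$ and $(a_i^2+\sigma_i^2)^2\leq\Lambda(u_i^4)$. Split the indices into
\[I=\{i:y_i\geq-1+\eta\},\qquad I_1=\{i\notin I:1+y_i+a_i\geq\eta^2\sigma_i\},\]
and the set $I_0$ of the others. Let $G$ be a centered Gaussian vector with covariance $\bS$. Independently, let $\chi$ equal $\eta^{-2}$ with probability $\eta^4$ and $0$ otherwise. Thus $\E\chi=\eta^2$, $\E\chi^2=1$ and $\E\chi^4=\eta^{-4}$. Define
\[Z_i=\begin{cases}a_i+\chi G_i,&i\in I,\\ a_i+\chi\,(G_i+|G_i|)-\eta^2\,\E|G_i|,&i\in I_1,\\ a_i,&i\in I_0.\end{cases}\]
Then $\E Z_i=a_i$, $\E Z_i^2\leq2\Lambda(u_i^2)$ and $\E Z_i^4\leq C\eta^{-4}\Lambda(u_i^4)$.

For $i\in I_1$ we always have $y_i+Z_i\geq-1$. So for $i\in I\cup I_1$ the event $|y_i+Z_i|>1$ forces $|Z_i|\geq\eta$, and hence $(|y_i+Z_i|-1)_+\leq\eta^{-3}Z_i^4$. For $i\in I_0$ we have $(|y_i+Z_i|-1)_+=(|\Lambda(x_i)|-1)_+\leq\gamma_i$. Now (\ref{gam}) and (\ref{point}) give
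\[\E P(Z)\geq-C\sum_iw_i\gamma_i.\]

{\it Comparison of covariances.} Let $\bS'$ be the covariance of $Z$. As the means agree, it remains to prove that $|\bS'_{ij}-\bS_{ij}|\leq C(\gamma_i+\gamma_j)$. The difference vanishes if $i\in I\cup I_1$ and $j\in I$, because $\E(|G_i|G_j)=0$. If $i,j\notin I$, it is at most $3\sigma_i\sigma_j$, where $\sigma_i^2\leq\gamma_i$ and $\sigma_j^2\leq\gamma_j$. If $i\in I_0$ and $j\in I$, it is at most $\eta^{-1}\sigma_i^2+\eta\sigma_j^2$. We are left with showing that $\sigma_i^2\leq C\eta\gamma_i$ for $i\in I_0$.

For such $i$, put $r=u_i-a_i$. For every real $x_i$,
\[-r=(1+y_i+a_i)-(1+x_i)\leq\eta^2\sigma_i+x_i^{2k}/(2k).\]
Since $|r|=r+2(-r)_+$, it follows that
\[r^2\leq\eta^3|r|+\eta^{-6}r^4\leq\eta^3\big(r+2\eta^2\sigma_i+x_i^{2k}/k\big)+\eta^{-6}r^4.\]
The outer members are univariate polynomials, so we may apply $\Lambda$. As $\Lambda(r)=0$ and $\Lambda(r^4)\leq16\Lambda(u_i^4)$, we obtain
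\[\sigma_i^2\leq2\eta^5\sigma_i+17\eta\gamma_i\leq\sigma_i^2/2+2\eta^{10}+17\eta\gamma_i.\]
By (\ref{gam}), $\sigma_i^2\leq38\eta\gamma_i$.
\end{proof}

Next we construct a kernel of width $1/N$ in the interior and $1/(N\log N)$ near $\pm1$.

\begin{lem}\label{kernel}
Let $D=54N$. There are an absolute constant $\theta\in(0,1)$ and squares $K(\cdot,y)\in\R[t]_{2D}$, piecewise continuous in $y\in Y$, such that the polynomials
\[S(t)=\int_YK(t,y)\,dy,\qquad V(t)=\int_YK(t,y)\Gamma(t,y)\,dy\]
satisfy, for all $t\in\R$,
\[|1-S(t)|\leq\theta\,\la t\ra^{2D},\qquad0\leq V(t)\leq C\Big(\frac1k+\frac1{(N\log N)^2}\Big)\la t\ra^{2k+2D}.\]
\end{lem}

\begin{proof}
Let $T_l$ be the Chebyshev polynomial of degree $l$. For $1\leq j<J$ put $l_j=2^{-j}N$. Since $\pi/l_j\leq2^{-j}$, there is $\phi_j\in[2^{-j},2^{1-j}]$ with $\cos(l_j\phi_j)=0$. Define
\[A_j(s)=\pm T_{l_j}(\cos\phi_j+s/4),\qquad W_1(s)={\rm Im}\prod_{j=1}^{J-1}\big(1-A_j(s)^2+\ii A_j(s)\big),\]
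with signs chosen so that $A_j'(0)>0$. Then $A_j(0)=0$ and $A_j'(0)=l_j/(4\sin\phi_j)\in[N/8,N/2]$. So $W_1$ is a real polynomial of degree at most $2N$, with $W_1(0)=0$ and
\[N_1:=W_1'(0)=\sum_jA_j'(0)\asymp N\log N.\]

As $1-\cos\phi_j\geq4^{-j}/4$, we have $|A_j|\leq1$ on $[-4,4^{-j}]$. For $s>0$ we have $|A_j(s)|\leq T_{l_j}(1+s/4)\leq\e^{l_j\sqrt s}$. Also $|1-A^2+\ii A|\leq\la A\ra^2$ for real $A$. Hence $|W_1|\leq1$ on $[-4,4\eta]$, and
\begin{equation}\label{Wgrowth}
|W_1(s)|\leq\exp\Big(2\sqrt s\sum_{j:\,2^{-j}<\sqrt s}2^{-j}N\Big)\leq\e^{4Ns}\qquad(s>0).
\end{equation}

If $|s|\leq\eta$, then $\tau=\cos\phi_j+s/4$ satisfies $1-\tau^2\geq4^{-j}/8$. The relations $|T_l'|\leq l/\sqrt{1-\tau^2}$ and $(1-\tau^2)T_l''=\tau T_l'-l^2T_l$ give $|A_j'(s)|\leq CN$ and $|A_j''(s)|\leq CN^2$. The factors defining $W_1$ have modulus at most $1$ there, so $|W_1''|\leq CN_1^2$ on $[-\eta,\eta]$.

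Put also $W_0(s)=T_{N+1}(s/4)$ and $N_0=W_0'(0)=(N+1)/4$. Then $W_0(0)=0$, $|W_0|\leq1$ on $[-4,4]$, and $|W_0''|\leq CN_0^2$ on $[-\eta,\eta]$. For $\nu=0,1$ we have $1/N_\nu\leq\eta$, so the polynomial $\kappa_\nu(s)=W_\nu(s)/(N_\nu s)$ satisfies
\begin{equation}\label{needle}
\kappa_\nu(s)\geq\tfrac12\quad\mbox{if }|s|\leq c/N_\nu,\qquad(1+N_\nu|s|)\,|\kappa_\nu(s)|\leq C\la W_\nu(s)\ra\quad\mbox{on }\R.
\end{equation}

For $|y|\leq1-\eta$ let $p_y(t)=\kappa_0(t-y)$ and $N(y)=N_0$. For the other $y\in Y$ let $p_y(t)=\kappa_1({\rm sign}(y)(t-y))$ and $N(y)=N_1$. If $y>1-\eta$ and $|t|\leq2$, then $s=t-y\geq-4$, and $s>4\eta$ implies $s\leq2(t-1)$. By (\ref{Wgrowth}), (\ref{needle}) and symmetry, for all $y\in Y$ and $|t|\leq2$,
\[(1+N(y)|t-y|)\,|p_y(t)|\leq C\e^{8N(|t|-1)_+}\leq C\la t\ra^{16N}.\]
A polynomial of degree at most $2N$ that is bounded by $1$ on $[-2,2]$ is bounded by $|t|^{2N}$ outside this interval. Applying this to $p_y$ and $(t-y)p_y$, we see that the left-hand side is at most $C\la t\ra^{18N}$ on all of $\R$.

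Set $K(t,y)=c_0N(y)p_y(t)^6$. Then
\[K(t,y)\leq Cc_0\,N(y)\,(1+N(y)|t-y|)^{-6}\la t\ra^{2D}.\]
Integration gives $V(t)\leq C(t^{2k}/k+N_1^{-2}+\eta N^{-2})\la t\ra^{2D}$, which implies the bound on $V$. For a small absolute $c_0$ it also gives $0\leq S(t)\leq\frac12\la t\ra^{2D}$. The points $\pm(1-\eta)$ cut $Y$ into three intervals of length at least $\eta$, so (\ref{needle}) gives $S\geq c$ on $Y$. Outside $Y$ we have $1\leq\frac12\la t\ra^{2D}$. Thus $\theta=\max\{\frac12,1-c\}$ works.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{box}]
We may assume that $n\geq\sqrt d$, by monotonicity in $n$, because the asserted bound is $O(1/d)$ for $n=\lceil\sqrt d\rceil$. We may also assume that $d/n$ exceeds a large constant, because $\cE_m\leq1$. Choose $M=C_1n$, with $C_1$ an absolute integer such that
\[\theta^{M/2}\big(4/(1-\sqrt\theta)\big)^n\leq\e^{-n}.\]
Let $k=\lfloor d/2\rfloor$, and let $N$ be the largest power of $256$ with $D(2M+n)\leq d/2$. Then $N\asymp d/n$, and the standing assumptions on $N$ and $k$ hold.

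Let $L$ be feasible in (\ref{dual}). Suppose that univariate polynomials $p_i$, for $i$ in an index set $A$, satisfy $|p_i(t)|\leq b_i\la t\ra^{2d_i}$ with integers $d_i\geq0$ and $\sum_id_i\leq d$. Multiplying the relations $\pm p_i\preceq b_i(1+x_i^{2d_i})$ gives
\begin{equation}\label{prod}
\Big|L\Big(\prod_{i\in A}p_i(x_i)\Big)\Big|\leq\prod_{i\in A}(2b_i).
\end{equation}

Let $q(z)$ be the Taylor polynomial of total degree $M$ of $\prod_j(1-z_j)^{-1/2}$. Then
\[q^2\prod_j(1-z_j)=1+R_0(z),\qquad q^2\prod_{j\neq i}(1-z_j)=\sum_{l=0}^Mz_i^l+R_i(z),\]
where each remainder $\sum_\beta r_\beta z^\beta$ contains only terms of degree above $M$. Evaluating the majorant series at $z_j=\sqrt\theta$ gives
\begin{equation}\label{tail}
\sum_\beta|r_\beta|\,\theta^{|\beta|}\leq\theta^{M/2}\big(2/(1-\sqrt\theta)\big)^n\leq2^{-n}\e^{-n}.
\end{equation}

Now substitute $z_j=1-S(x_j)$. For $\y\in Y^n$, the polynomial $q^2\prod_jK(x_j,y_j)$ is a square of degree at most $2D(2M+n)\leq2(d-k)$. So Lemma \ref{round} applies to $\Lambda(p)=L(p\,q^2\prod_jK(x_j,y_j))$. Integrating over $\y$ yields
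\[L(f)+L(fR_0)\geq-C\sum_iw_i\Big(\sum_{l=0}^ML\big(V(x_i)z_i^l\big)+L\big(V(x_i)R_i\big)\Big).\]
Put $\varepsilon=1/k+(N\log N)^{-2}$. Since $k+D(2M+n)\leq d$, the estimate (\ref{prod}) applies to every term in the expansions of $fR_0$, $V(x_i)R_i$ and $V(x_i)z_i^l$. The last of these involves only one variable. Lemma \ref{kernel} and (\ref{tail}) therefore give
\[|L(fR_0)|\leq\e^{-n},\qquad|L(V(x_i)R_i)|\leq C\varepsilon\,\e^{-n},\qquad|L(V(x_i)z_i^l)|\leq C\varepsilon\,\theta^l.\]
Hence $-L(f)\leq C\varepsilon+\e^{-\sqrt d}$, and (\ref{dual}) completes the proof.
\end{proof}

\subsection{The upper bound on $\R^n$}
Without a boundary one can match three moments instead of two. Let $\cB_r$ be the space of smooth complex functions of polynomial growth on $\R^n$ whose Fourier transform is supported in the ball of radius $r$ about $0$. It contains the polynomials, and $\cB_r\cB_{r'}\subset\cB_{r+r'}$. Call $L(p)=\int p(u)\ell(u)\,du$ an {\it $r$-state} if $\ell$ is a real Schwartz function, $L(1)=1$, and $L(|\phi|^2)>0$ for all nonzero $\phi\in\cB_r$.

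Let $r_n=C_0\sqrt n$, where $C_0$ is a large absolute constant. There is a real radial Schwartz function $\psi\in\cB_{r_n}$ with $\int\psi^2=1$ such that, for $\epsilon(g)=2\nabla\psi(g)+g\psi(g)$ and every unit vector $\xi$,
\begin{equation}\label{psi}
\int(\xi\cdot g)^8\psi^2\,dg\leq C,\qquad\int\big(1+(\xi\cdot g)^2\big)|\epsilon|^2\,dg\leq Cn\,\e^{-n}.
\end{equation}
Indeed, $\psi_0=(2\pi)^{-n/4}\e^{-|g|^2/4}$ satisfies $2\nabla\psi_0+g\psi_0=0$. The square of its unitary Fourier transform $\hat\psi_0$ is a Gaussian density with mass at most $\e^{-n}$ outside the ball of radius $r_n-1$. Let $\hat\psi$ be the normalized product of $\hat\psi_0$ with a radial cutoff of fixed smooth profile that falls from $1$ to $0$ between the radii $r_n-1$ and $r_n$. Up to a bounded factor, $\hat\epsilon$ is $\hat\psi_0$ times the gradient of the cutoff. So (\ref{psi}) follows from Plancherel's theorem and Leibniz's rule.

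\begin{prop}\label{three}
For every $h>0$ and every $(r_n/h)$-state $L$ there is a random vector $Z\in\R^n$ such that $\E p(Z)=L(p)$ for all polynomials $p$ of degree at most $3$, and
\[\E(\xi\cdot Z)^4\leq C\big(h^4|\xi|^4+L((\xi\cdot u)^4)\big)\qquad\forall\,\xi\in\R^n.\]
\end{prop}

\begin{proof}
By scaling we may take $h=1$. Since $L(\xi\cdot u)^4\leq L((\xi\cdot u)^4)$, we may translate so that $L(u)=0$. Put $\bS_0=L(uu^T)$. Call a tensor {\it admissible} if it equals $\int v^{\otimes3}d\nu(v)$ for a finite positive measure $\nu$ with
\begin{equation}\label{adm}
\int(\xi\cdot v)^2d\nu\leq C\,\xi^T\bS_0\xi,\qquad\int(\xi\cdot v)^4d\nu\leq C\big(|\xi|^4+L((\xi\cdot u)^4)\big)
\end{equation}
for all $\xi$. It suffices to show that $L(u^{\otimes3})$ is admissible. To see this, replace $\nu$ by $C^{-3}$ times its image under $v\mapsto Cv$. This keeps the third moment and makes $\int vv^Td\nu\preceq\bS_0$. Let $Z$ be the centered compound Poisson vector with intensity $\nu$, plus an independent centered Gaussian vector with covariance $\bS_0-\int vv^Td\nu$. Its first three moments are correct, and $\E(\xi\cdot Z)^4=\int(\xi\cdot v)^4d\nu+3(\xi^T\bS_0\xi)^2$.

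{\it Step 1: conditioning.} For $s\in[1,2]$, let $\varphi_s$ be the centered Gaussian density with covariance $sI$. Put $K_s=\psi^2*\varphi_s$. Then $\mu(z)=L(K_s(z-\cdot))$ is a positive probability density, and we write $\E_s$ for the mean over $z$ with this density. For a function $\Theta(u,g,g')$ put
\[[\Theta]=\frac1{\mu(z)}\int L\big(\Theta(u,z-u-g',g')\big)\,\varphi_s(g')\,dg',\]
where $L$ acts on $u$. Below, $\psi$ and $\epsilon$ are evaluated at $g$. The Cauchy--Schwarz inequality holds for $[\cdot]$ on polynomial multiples of $\psi$ and of the components of $\epsilon$. Also $\E_s[\Theta]=\iint L(\Theta(\cdot,g,g'))\,\varphi_s(g')\,dg\,dg'$. Define
\[\bar u=[u\psi^2],\quad r=u-\bar u,\quad\bS=[rr^T\psi^2],\quad a=z-\bar u=[(g+g')\psi^2],\quad\cD(p)=[p\,\psi\epsilon].\]
Cauchy--Schwarz and (\ref{psi}) give
\begin{equation}\label{basic}
\E_s(\xi\cdot a)^8\leq C|\xi|^8,\qquad0\prec\E_s\bS\preceq\bS_0,\qquad\E_s\bS\preceq CI.
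\end{equation}
As $\psi\epsilon=\nabla(\psi^2)+g\psi^2$, integration by parts in $g'$ shows that $\cD(p)=[p\,(g-g'/s)\psi^2]$ for every polynomial $p(u)$. Hence
\[|\cD(p)|^2\leq\beta^2\,[p^2\psi^2],\qquad\mbox{where }\beta^2=\min\big\{[|\epsilon|^2],\ [|g-g'/s|^2\psi^2]\big\}.\]
The first entry of the minimum gives $\E_s\beta^2\leq Cn\e^{-n}$, and the second gives $\E_s\beta^8\leq Cn^4$. By H\"older's inequality, $\E_s\beta^4\leq C\e^{-n/2}$.

{\it Step 2: two identities.} From $(1+s)\nabla K_s(x)=-xK_s(x)+((\psi\epsilon)*\varphi_s)(x)$ we get, for every fixed polynomial $p(u)$,
\[(1+s)\nabla_z\big(\mu\,[p\psi^2]\big)=\mu\,\big([p\,(r-a)\psi^2]+\cD(p)\big).\]
Take $p=\xi\cdot r$ and $p=r_ir_j$, with $\bar u$ frozen at the point of differentiation. This gives
\begin{align}
(1+s)\nabla(\xi\cdot\bar u)&=\bS\xi+\cD(\xi\cdot r),\label{id1}\\
(1+s)\,\partial_l(\mu\bS_{ij})&=\mu\,\big([r_ir_jr_l\psi^2]-\bS_{ij}a_l+\cD_l(r_ir_j)\big).\label{id2}
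\end{align}
Both $\mu$ and $\mu\bar u$ solve the heat equation $\partial_s=\frac12\Delta$. Therefore
\[(\partial_s-\tfrac12\Delta)\big(\mu\,(\xi\cdot\bar u)^2\big)=-\mu\,|\nabla(\xi\cdot\bar u)|^2.\]
Note that $\E_s(\xi\cdot\bar u)^2=\xi^T(\bS_0-\E_s\bS)\xi$ is bounded. When we integrate against a cutoff in $z$ that is dilated to infinity, the Laplacian thus disappears. With $\bB=\E_2\bS$ we obtain
\[\int_s^2\E_{s'}|\nabla(\xi\cdot\bar u)|^2\,ds'=\xi^T(\bB-\E_s\bS)\xi.\]
From now on $\E$ includes the mean over $s\in[1,2]$. Put $\omega=1+\beta^2$. The last identity and (\ref{id1}) give
\begin{equation}\label{key}
\E\,\bS\preceq\bB,\qquad\E\big(\omega^{-1}|\bS\xi|^2\big)\leq20\,\xi^T\bB\xi,\qquad\E\,\omega^2\leq C.
\end{equation}

Choose an orthonormal basis $(e_i)$ of eigenvectors of $\bB$, with eigenvalues $b_i$. Since $r=a-(g+g')$,
\[|\cD_l(r_ir_j)|\leq\bS_{ii}^{1/2}\big(\beta|a_j|+[(g_j+g'_j)^2|\epsilon|^2]^{1/2}\big).\]
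So the tensor $H_{ijl}=\E\,\cD_l(r_ir_j)$ satisfies $|H_{ijl}|\leq C\e^{-n/8}\min\{b_i,b_j\}^{1/2}$. The function $\mu\bS_{ij}$ and all terms of (\ref{id2}) are integrable, so the left-hand side of (\ref{id2}) has integral zero. Given $(s,z)$, let $v$ be a centered Gaussian vector with covariance $\bS$. We have shown that
\[R:=\E[r^{\otimes3}\psi^2]=\E(v\otimes v\otimes a)-H.\]
Expanding $u=\bar u+r$ gives $L(u^{\otimes3})=\E(\bar u+v)^{\otimes3}+R$. The first term is admissible, since $\bar u+v$ has second moment $\bS_0$ and
\[\E(\xi\cdot(\bar u+v))^4\leq3\,\E\big([(\xi\cdot u)^2\psi^2]^2\big)\leq3L((\xi\cdot u)^4).\]

{\it Step 3: $R$ is admissible.} Let $\cM$ multiply the $(i,j,l)$ entry of a tensor by $b_l/(b_i+b_j+b_l)$, that is,
\[\cM=\int_0^\infty\e^{-t\bB}\otimes\e^{-t\bB}\otimes\bB\e^{-t\bB}\,dt.\]
As $R$ is symmetric, $R=3\,\Sym(\cM R)$, where $\Sym$ averages over permutations of the factors. Put $\vartheta(t)=(1+t)^{-5/4}$, and let $\Pi$ be the measure $\omega\vartheta^2\,dt\,d\mathbb P$, where $\mathbb P$ is the law of $(s,z,v)$. Then
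\[\cM\,\E(v\otimes v\otimes a)=\int p\otimes p\otimes q\,d\Pi,\qquad p=\frac{\e^{-t\bB}v}{\sqrt{\omega\vartheta}},\quad q=\frac{\bB\e^{-t\bB}a}{\vartheta}.\]
Write $\xi_t=\e^{-t\bB}\xi$, so that $|\bB\xi_t|\leq C|\xi|/(1+t)$. By (\ref{basic}) and (\ref{key}),
\begin{align*}
\int(\xi\cdot p)^2d\Pi&\leq\int_0^\infty\vartheta\,\xi_t^T\bB\xi_t\,dt\leq4\,\xi^T\bB\xi,\\
\int(\xi\cdot p)^4d\Pi&=3\int_0^\infty\E\,\frac{(\xi_t^T\bS\xi_t)^2}{\omega}\,dt\leq60|\xi|^2\int_0^\infty\xi_t^T\bB\xi_t\,dt=30|\xi|^4,\\
\int(\xi\cdot q)^2d\Pi&\leq C\int_0^\infty|\bB\xi_t|^2dt\leq C\,\xi^T\bB\xi,\\
\int(\xi\cdot q)^4d\Pi&\leq C\int_0^\infty\vartheta^{-2}|\bB\xi_t|^4dt\leq C|\xi|^4.
\end{align*}
Since $\bB\preceq\bS_0$ and $6\,\Sym(p\otimes p\otimes q)=(q+p)^{\otimes3}+(q-p)^{\otimes3}+2(-q)^{\otimes3}$, the tensor $\Sym\,\cM\,\E(v\otimes v\otimes a)$ is admissible.

Finally, $|(\cM H)_{ijl}|\leq C\e^{-n/8}\lambda$, where $\lambda=\min\{b_i,b_j,b_l\}^{1/2}$. Each tensor $\pm24\lambda\,\Sym(e_i\otimes e_j\otimes e_l)$ is a sum of four terms $\lambda w^{\otimes3}$ with $w=\pm e_i\pm e_j\pm e_l$. Such a term is the third moment of the mass $\lambda^4$ placed at $w/\lambda$, and this measure satisfies (\ref{adm}). There are $n^3$ entries and $n^3\e^{-n/8}\leq C$, so $-\Sym(\cM H)$ is admissible as well.
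\end{proof}

\begin{lem}\label{torus}
Let $F(\theta)=\sum_{j\in\mathbb Z^n,\,|j|\leq r/2}F_j\,\e^{\ii j\cdot\theta}$ be nonnegative, where $|j|$ is the Euclidean norm, and let $\varepsilon=Cn^2r^{-4}\sum_j|j|^4|F_j|$. Then $F+\varepsilon=|q|^2$ for a vector $q$ of trigonometric polynomials with frequencies of norm at most $r$.
\end{lem}

\begin{proof}
The cone of such $|q|^2$ is closed. By separation, it suffices to prove $\int F\ell\geq-\varepsilon$ for each real trigonometric polynomial $\ell$ with $\int\ell=1$ and $\int\ell|q|^2>0$ for all such $q\neq0$. These integrals are means over the torus.

For a nonzero Schwartz function $\phi\in\cB_{r/2}$, Plancherel's theorem gives
\[\int_{\R^n}\ell|\phi|^2=\int_{[0,1]^n}\Big(\int\ell\,\Big|\sum_j\hat\phi(j+\tau)\,\e^{\ii j\cdot\theta}\Big|^2\Big)d\tau>0,\]
because the frequencies of each inner sum form a set of diameter at most $r$. Let $h=4r_n/r$ and $\psi_h(u)=h^{-n/2}\psi(u/h)$. It follows that, for each $y$ and a normalizing factor $\mu(y)>0$,
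\[L_y(p)=\mu(y)^{-1}\int p(u)\,\psi_h(u)^2\,\ell(y+u)\,du\]
is an $(r/4)$-state.

Let $P_y$ be the cubic Taylor polynomial of $u\mapsto F(y+u)$. For suitable phases $\alpha_j$,
\[F(y+u)-P_y(u)=\sum_j|F_j|\,(j\cdot u)^4\int_0^1\frac{(1-t)^3}6\cos(\alpha_j+t\,j\cdot u)\,dt.\]
Put $Q(u)=\sum_j|F_j|(j\cdot u)^4$. Each $(j\cdot u)^4(1+\cos(\alpha_j+t\,j\cdot u))$ is the square of a real function in $\cB_{r/4}$. Hence $L_y(F(y+\cdot))\geq L_y(P_y)-L_y(Q)$. Also $P_y\geq-Q$ on $\R^n$, since $F\geq0$. Proposition \ref{three} gives $L_y(P_y)=\E P_y(Z)\geq-\E Q(Z)$, and so
\[L_y(F(y+\cdot))\geq-C\Big(h^4\sum_j|j|^4|F_j|+L_y(Q)\Big).\]
Multiply by $\mu(y)$ and take the mean over the torus. The left-hand side becomes $\int F\ell$. On the right, $\mu$ has mean $1$, and $\mu(y)L_y(Q)$ has mean $\int Q\psi_h^2\leq Ch^4\sum_j|j|^4|F_j|$. Since $h^4=Cn^2r^{-4}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{global}]
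We may assume that $d\geq40mn$. Let $f\in\R[\x]_m$ be nonnegative with $\Vert f\Vert_1\leq1$. Apply Lemma \ref{torus} to $F(\theta)=f(2\sin\theta_1,\ldots,2\sin\theta_n)$ with $r=d/(20\sqrt n)$. We get $F+\varepsilon=|q|^2$ with $\varepsilon\leq C(n/d)^4$.

The Fourier coefficients of $q$ have norm at most $(F_0+\varepsilon)^{1/2}\leq C$. Its frequencies satisfy $\sum_i|j_i|\leq\Omega:=d/20$, so their number is at most $\e^\Omega(\sum_{l\in\mathbb Z}\e^{-|l|})^n\leq\e^{2\Omega}$. Substitute $\theta_i=\arcsin(x_i/2)$. The Taylor coefficients of $\arcsin$ are nonnegative with sum $\pi/2$, so $q$ becomes a power series $\sum_\alpha q_\alpha\x^\alpha$ with
\[\sum_\alpha|q_\alpha|\,2^{|\alpha|}\leq C\e^{2\Omega+\pi\Omega/2}\leq C\e^{d/5}.\]
Let $p$ be its truncation at degree $d$. Then $|p|^2\in\Sigma[\x]_d$ and
\[\Vert f+\varepsilon-|p|^2\Vert_1\leq C\e^{2d/5}2^{-d}\leq C\e^{-d/4}.\]
Hence $\rho_d(f)\leq C(n/d)^4$.
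\end{proof}

\subsection{The lower bounds}
We use the following theorem of Grigoriev \cite{gri} and Schoenebeck \cite{sch}. There are $\delta_0>0$ and $\Delta\in\mathbb N$ such that, for every large $\nu$, some system of $M=\Delta\nu$ equations $z_iz_jz_l=b$, with $b=\pm1$ and $i,j,l$ distinct, has two properties.
\begin{itemize}
\item Every $z\in\{\pm1\}^\nu$ violates at least $M/4$ of the equations.
\item There is a linear functional $\tilde\E$ on the real functions on $\{\pm1\}^\nu$ with $\tilde\E1=1$, with $\tilde\E q^2\geq0$ for $\deg q\leq\delta_0\nu$, and with $\tilde\E(z_iz_jz_l)=b$ for every equation.
\end{itemize}
We may set $\tilde\E$ to zero on the multilinear monomials of degree above $2\lfloor\delta_0\nu\rfloor$. On the others it is bounded by $1$, by Cauchy--Schwarz. Thus $|\tilde\E g|\leq2^\nu\max|g|$. The next lemma encodes the system in a quadratic, in the manner of \cite{fglss}.

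\begin{lem}\label{gadget}
There is $\delta>0$ such that for every large $n$ there are a quadratic $\Phi$, nonnegative on $[0,\infty)^n$ with $\Vert\Phi\Vert_1\leq65$, and a linear functional $\cL$ on polynomials, with
\[\cL(1)=1,\quad\cL(\Phi)=-\tfrac1{32},\quad\cL(q^2)\geq0\ \ (\deg q\leq\delta n),\quad|\cL(p)|\leq2^n\max_{\{0,1\}^n}|p|.\]
\end{lem}

\begin{proof}
Let $\nu=\lfloor n/(2+4\Delta)\rfloor$. Introduce variables $t_{i,\pm1}$ for $i\leq\nu$. Introduce also a variable $s_{e,a}$ for each equation $e$ and each of the four assignments $a$ to its variables that satisfy it. Put $\Phi=-\frac1{32}+\frac1M\sum_e\Phi_e$, where
\[\Phi_e=\Big(1-\sum_as_{e,a}\Big)^2+\sum_{i\in e}(1-t_{i,1}-t_{i,-1})^2+\sum_a\sum_{i\in e}s_{e,a}\,t_{i,-a_i}.\]
Then $\Vert\Phi_e\Vert_1\leq25+27+12$.

At a nonnegative point choose signs $z_i$ with $t_{i,z_i}\geq t_{i,-z_i}$, and suppose that $z$ violates $e$. If every square in $\Phi_e$ is below $1/4$, then $\sum_as_{e,a}\geq1/2$ and $t_{i,z_i}\geq1/4$ for $i\in e$. Each $a$ has an index $i$ with $-a_i=z_i$, so the last sum is then at least $1/8$. In either case $\Phi_e\geq1/8$, and hence $\Phi\geq0$.

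Define $\cL$ by substituting $t_{i,\pm1}=(1\pm z_i)/2$ and $s_{e,a}=\prod_{i\in e}t_{i,a_i}$, setting unused variables to zero, and applying $\tilde\E$. The substitution has degree $3$ and maps $\{\pm1\}^\nu$ into $\{0,1\}^n$. It turns $\Phi_e$ into $(1-b\,z_iz_jz_l)/2$, so $\cL(\Phi_e)=0$.
\end{proof}

\begin{lem}\label{growth}
Let $x_0\in\{0,1\}$, $R\geq2$ and $0<hR\leq1/2$. Suppose that a vector-valued polynomial $p(\tau)=\sum_jp_j\tau^j$ satisfies $|p(\tau)|\leq9(1+\tau^2)\la x_0-h\tau\ra^d$ on $\R$. Then
\[|p_j|\leq36R^{2-j}\e^{A},\qquad\mbox{where }A=\begin{cases}Cd\,hR,&x_0=0,\\ Cd\,hR\log\frac1{hR},&x_0=1.\end{cases}\]
\end{lem}

\begin{proof}
By pairing with unit vectors we may take $p$ scalar. In the half-plane $\pm{\rm Im}\,\zeta>0$, the function $\log|p(\zeta)/(\zeta\pm\ii)^2|$ is at most the Poisson integral of its boundary values. So for nonreal $\zeta$ with $|\zeta|=R$, we have $|p(\zeta)|\leq36R^2\e^{dU(w)}$, where $w=x_0-h\zeta$ and
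\[U(w)=\frac1\pi\int_\R\frac{|{\rm Im}\,w|\,\log\la t\ra}{|t-w|^2}\,dt.\]
If $x_0=0$, then $|t-w|\geq|t|/2$ for $|t|\geq1$, and $U(w)\leq ChR$. If $x_0=1$, use $\log\la t\ra\leq\log(1+|t-1|)$. The range $|t-1|\leq2hR$ contributes at most $2hR$. The rest contributes at most
\[ChR\int_{2hR}^\infty\frac{\log(1+s)}{s^2}\,ds\leq ChR\log\frac1{hR}.\]
Cauchy's estimate completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{box}]
Take $f=(1-x_1)/2$ and evaluate the s.o.s. in (\ref{primal}) at $(1+1/d,0,\ldots,0)$. This gives $\rho_d(f)\geq1/(2\e^2d)$, which accounts for the term $1/d$ and settles the case of bounded $n$.

Now let $n$ be large, and in particular $\delta n\geq4$. By monotonicity in $d$ it suffices to treat $d\geq n$. Fix $R\geq2$ with $R^{\delta/2}\geq4\e$, and put
\[h=\frac{c_1\,n}{d\,\log(2+d/n)}.\]
If $c_1$ is a small enough absolute constant, then $hR\leq1/2$, and $A\leq n$ in the case $x_0=1$ of Lemma \ref{growth}. The quadratic
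\[f(\x)=h^2\,\Phi\big((1-x_1)/h,\ldots,(1-x_n)/h\big)\]
is nonnegative on the box, and $\Vert f\Vert_1\leq260$. We claim that $\rho_d(f)>h^2/100$.

Otherwise (\ref{primal}) and the substitution $x_i=1-hs_i$ give a vector $p$ of real polynomials with
\begin{equation}\label{zoom}
|p(s)|^2=\Phi(s)+\lambda_0+\sum_{i=1}^n\lambda_i(1-hs_i)^{2d},\qquad\lambda\geq0,\quad\sum_{i=0}^n\lambda_i\leq\frac1{100}.
\end{equation}
We have $\cL(s_i)=\cL(s_i^2)\geq0$, and likewise $\cL(1-s_i)\geq0$. So on polynomials in the single variable $s_i$, the functional $\cL$ is a convex combination of the values at $0$ and $1$. Hence $\cL(|p|^2)\leq-\frac1{32}+\frac1{100}<-\frac1{50}$.

For $s\in\{0,1\}^n$, (\ref{zoom}) shows that $|p(s)|\leq9$ and that $\tau\mapsto p(\tau s)$ satisfies the hypothesis of Lemma \ref{growth}. Let $q$ be the truncation of $p$ at total degree $\lfloor\delta n\rfloor$. Then
\[|p(s)-q(s)|\leq72R^{2-\delta n}\e^n\leq72\cdot4^{-n}.\]
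Therefore $\cL(|p|^2)\geq\cL(|q|^2)-C2^{-n}\geq-C2^{-n}$, a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{global}]
For large $n$ and $d\geq n$, put $h=c_1n/d$ and
\[f(\x)=h^4\,\Phi(x_1^2/h^2,\ldots,x_n^2/h^2).\]
This quartic is nonnegative on $\R^n$, and $\Vert f\Vert_1\leq65$. If $\rho_d(f)\leq h^4/100$, the substitution $\x=hs$ gives (\ref{zoom}) with $\Phi(s_1^2,\ldots,s_n^2)$ in place of $\Phi(s)$ and $hs_i$ in place of $1-hs_i$. The first change does not affect values on $\{0,1\}^n$. So the preceding argument, now with $x_0=0$, gives the same contradiction. The case $d<n$ follows by monotonicity.

For bounded $n$ it suffices to treat $n=3$. As in \cite{opt}, we use the polynomial of Choi and Lam \cite{cl},
\[Q(s)=1+s_1^2s_2^2+s_2^2s_3^2+s_3^2s_1^2-4s_1s_2s_3,\]
which is nonnegative and not a s.o.s. For $R\geq2$ let $h=1/(Rd)$ and $f(\x)=h^4Q(\x/h)$, so that $\Vert f\Vert_1\leq8$. If $\rho_d(f)\leq h^4/R$, then
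\[|p(s)|^2=Q(s)+\lambda_0+\sum_{i=1}^3\lambda_i(hs_i)^{2d},\qquad\lambda\geq0,\quad\sum_{i=0}^3\lambda_i\leq1/R.\]
Apply Lemma \ref{growth} with $x_0=0$ to $p(\tau s)$ for $s\in[-1,1]^3$. Here $A=C$. So the quadratic truncation $q$ of $p$ satisfies $|p-q|\leq C/R$, and thus $\big|Q-|q|^2\big|\leq C/R$ on $[-1,1]^3$. Since $\Sigma[\x]_2$ is closed, this is impossible when $R$ is a large absolute constant. Hence $\rho_d(f)\geq c\,d^{-4}$.
\end{proof}

So on the box the univariate obstruction $1/d$ decides the worst case only once $d$ is almost quadratic in $n$.

\begin{ex}
{\rm Consider quartics in $n\geq3$ variables. The two terms in Theorem \ref{box} have the same order at $d\asymp n^2/\log^2n$, which gives the three regimes of Table \ref{tab1}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|| l | l | l ||}
\hline
range of $d\geq2$ & $f\geq0$ on $[-1,1]^n$ & $f\geq0$ on $\R^n$\\
\hline\hline
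$d\leq n$ & $1$ & $1$\\
$n\leq d\leq n^2/\log^2n$ & $n^2/(d\log(2+d/n))^2$ & $(n/d)^4$\\
$d\geq n^2/\log^2n$ & $1/d$ & $(n/d)^4$\\
\hline
\end{tabular}
\end{center}
\caption{Worst-case order of $\rho_d(f)/\Vert f\Vert_1$ for quartics.}\label{tab1}
\end{table}}
\end{ex}

\end{document}
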